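# The Value of Commitment in the Lottery Colonel Blotto Game with Many Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Lottery Colonel Blotto game, players divide their budgets among battlefields and share each battlefield in proportion to their bids. Liu et al. compared Stackelberg and Nash play for two players and left the case of several followers open. Their general bound on the leader's advantage diverges as the leader's fraction of the total budget vanishes.

We bound this advantage for any number of followers with arbitrary budgets and additive valuations. The bound depends only on the *concentration* $\sigma$ of a Nash equilibrium, which is the largest share that a follower holds on a battlefield. If $\sigma\le 1/2$, no pure commitment yields more than $4/3$ times the leader's Nash utility, and $4/3$ is best possible. If $1/2<\sigma<1$, the factor is at most $1/(\eta-\eta^2/4)$, where $\eta=4\sigma(1-\sigma)$. This is the exact worst case for $\sigma>5/6$ when the leader selects the followers' equilibrium. It is asymptotically exact as $\sigma\to1$ under every selection.

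For $\sigma\le 2/5$, the factor $4/3$ also holds for randomized commitments and, in the long run, against arbitrary no-regret followers. Finally, if $\sigma\le1/2$ and several leaders commit jointly, they cannot all gain more than a factor $1+2/\sqrt3$, which is again tight.

## 1 Introduction

Advertisers, political campaigns and users of shared computing clusters all divide a fixed budget among contested resources. Colonel Blotto games [Borel, 1921] are a standard model of such competition. In the *Lottery Colonel Blotto game* [Friedman, 1958], each battlefield is shared in proportion to the bids placed on it.

Often one participant can fix its allocation before the others move. Liu et al. [2025] study this situation for one leader and one follower. They characterize the optimal commitment and ask how much it improves on Nash play. For budgets $x_a$ and $x_b$, they bound the improvement by the factor $(x_a+x_b)/x_a$, and they report that it can be unbounded. They close by proposing the model with several followers. This model fits their motivating application, in which a large enterprise commits and smaller retailers respond.

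With several followers, the response to a commitment is itself an equilibrium, and it need not be unique. A small bid can divert one follower, which frees the budget of a second, which then attacks a third. Such chains can be long, and they can move far more money than the leader owns. It is therefore not clear that the leader's advantage has any bound independent of the budgets and of the size of the game.

We show that it has one, determined by a single feature of simultaneous play: the largest share that a follower holds on a battlefield. In particular, if no follower has a majority on any battlefield in a Nash equilibrium, then moving first raises the leader's utility by at most one third.

### 1.1 Our Contribution

Let $\sigma<1$ be the largest share of a follower on a battlefield in a given Nash equilibrium, and define

$$
\eta(\sigma)=\begin{cases}1,&\sigma\le 1/2,\\ 4\sigma(1-\sigma),&\sigma>1/2,\end{cases}
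\qquad
\rho(\sigma)=\frac{1}{\eta(\sigma)-\eta(\sigma)^2/4}. \tag{1}
$$

Our results are as follows.

- No pure commitment gives the leader more than $\rho(\sigma)$ times its utility in that equilibrium, whichever equilibrium the followers play in response (Theorem 1). We assume nothing about the leader's own shares or about the shares after the commitment.
- For $\sigma\le1/2$, the factor is $4/3$, and it is tight (Theorem 2). In this range, committing to the Nash strategy secures three quarters of the Stackelberg utility (Corollary 1).
- For every $\sigma\in(5/6,1)$, the factor $\rho(\sigma)$ is tight if the leader selects the followers' equilibrium (Theorem 3). As $\sigma\to1$, the factor $(1+o(1))/(4(1-\sigma))$ is attained even when the leader's worst response is compared with its best Nash equilibrium (Theorem 4).
- For $\sigma\le2/5$, the factor $4/3$ extends to randomized commitments, correlating signals and long-run play against no-regret followers (Theorem 5 and Corollary 2).
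- For $\sigma\le 1/2$, the tight constant for a coalition of leaders is $1+2/\sqrt3$ (Theorem 6).

For $1/2<\sigma\le5/6$ we do not determine the exact worst case. It lies between $4/3$ and $\rho(\sigma)<2.1$.

### 1.2 Related Work

**Lottery Colonel Blotto Games.** Friedman [1958] solves the two-player game with common values, and Duffy and Matros [2015] treat more players. For two players with different values, Kim et al. [2018] show that equilibria need not be unique, and Kovenock and Rojo Arjona [2019] describe best responses. With many players, the game is the trading post of Shapley and Shubik [1977] with fixed budgets and linear utilities. Feldman et al. [2005] and Brânzei et al. [2017] study the existence, welfare and fairness of its Nash equilibria.

**Commitment in Games and Contests.** The closest work is that of Liu et al. [2025], from which we take the question. Our proofs do not use their results. Conitzer and Sandholm [2006] study the computation of commitments, and Letchford et al. [2014] study the value of commitment as a utility ratio. Deng et al. [2019] show that some no-regret learners can be exploited beyond the Stackelberg value. Dixit [1987] observes that the slope of a contestant's reaction depends on whether it is the favorite, which is the source of our threshold $1/2$. Chandan et al. [2020] and Jiao et al. [2026] study first moves in winner-takes-all variants.

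**Constant-Factor Bounds in Markets.** Johari and Tsitsiklis [2004] prove that proportional allocation with quasi-linear utilities attains $3/4$ of the optimal welfare. Their theorem concerns a different quantity. However, our Lemma 4 generalizes the quadratic inequality behind it, and our Theorem 2 adapts their example of one large user facing many small ones. Chen et al. [2012] bound by $2$ the gain from misreporting in a linear Fisher market, where the other buyers take prices as given. Li and Tang [2024] bound the gain from reallocating a budget against fixed opposing budget allocations. Our followers both react to the leader and anticipate their own effect on prices. We also use the share-function description of contests [Cornes and Hartley, 2005] and, in Section 6, the smoothness method of Roughgarden [2015].

## 2 Preliminaries

There are $n$ battlefields, a leader $0$, and followers $1,\dots,m$. Player $i$ has a budget $B_i>0$ and a value $v_{ij}\ge0$ for battlefield $j$. We say that $i$ *values* $j$ if $v_{ij}>0$. Throughout, every player values some battlefield, and every battlefield is valued by at least two players. For $m=1$ and positive values, this is the model of Liu et al. [2025].

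A strategy of player $i$ is a vector $x_i\ge0$ of bids with $\sum_jx_{ij}=B_i$. A profile $x$ determines *prices*, *shares* and utilities:

$$
p_j=\sum_{i=0}^m x_{ij},\qquad s_{ij}=\frac{x_{ij}}{p_j},\qquad u_i(x)=\sum_{j=1}^n v_{ij}s_{ij}.
$$

A battlefield with price zero is divided among the followers in an arbitrary fixed way. We write $(z)_+=\max\{z,0\}$.

An *outcome* is a profile $x'$ in which every follower best responds to all other players. We call $x'_0$ the *commitment* and $(x'_1,\dots,x'_m)$ a *response* to it. The leader's Stackelberg utility $u_0^{SE}$ is the supremum of $u_0(x')$ over all outcomes. This definition lets the leader select the response, so an upper bound on $u_0^{SE}$ holds under every selection rule.

All Nash equilibria in this paper are pure.

**Definition 1.** The *concentration* of a Nash equilibrium is $\max_{i\ge1}\max_j s_{ij}$.

The leader's shares do not enter this definition. Two players are *twins* if they have the same budget and the same values. The next lemma collects standard facts.

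**Lemma 1.** *Fix a profile $x$.*

*(a) If player $i$ best responds, there is a multiplier $\lambda_i\ge0$ such that, whenever $p_j>0$,*

$$
v_{ij}(1-s_{ij})\le\lambda_ip_j,\quad\text{with equality if } s_{ij}>0. \tag{2}
$$

*(b) If all prices are positive and (2) holds for some $\lambda_i\ge0$, then $i$ best responds.*

*(c) A best-responding player owns the whole of every zero-price battlefield that it values. Hence a battlefield valued by two best-responding players has a positive price.*

*(d) Twins who both best respond have positive multipliers and identical bids.*

By (2), a player with $\lambda_i>0$ bids only on battlefields that it values, and is never the sole bidder. In a Nash equilibrium all prices are positive, and a player with $\lambda_i=0$ owns everything that it values.

Feldman et al. [2005, Theorem 1] prove that a pure Nash equilibrium exists whenever every battlefield is valued by two players. They leave zero-price battlefields unallocated. Lemma 1 holds under either convention, so the equilibria are the same.

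A *fixed bid* $c$ on battlefield $j$ is a pair of twins, each with budget $c/2$, who value only $j$. By Lemma 1(d), they bid everything on $j$ whenever they best respond. Replacing the leader by fixed bids and applying the existence theorem gives the following fact: if every battlefield is valued by two followers, then every commitment has a response.

## 3 The Followers' Best Responses

In this section, we compare a follower's behavior in two profiles. Fix a Nash equilibrium $x$ of concentration at most $\sigma<1$ and an outcome $x'$. Primes mark the prices, shares and multipliers of $x'$. Since $\sigma<1$, every follower has $\lambda_i>0$. With $\eta=\eta(\sigma)$, define

$$
\tau_j=\frac{p'_j}{\eta p_j},\qquad \mu_i=\frac{\eta\lambda'_i}{\lambda_i},\qquad \varepsilon_j=(1-\tau_j)_+,\qquad \gamma=\frac{\eta}{4-2\eta}. \tag{3}
$$

For $\sigma\le1/2$, the numbers $\tau_j$ and $\mu_i$ are simply the factors by which prices and multipliers change.

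The next two lemmas concern one follower and one battlefield, so we drop the indices. They use only that this player best responds in both profiles and has Nash shares at most $\sigma$.

**Lemma 2.** *If $s>0$, then $s'=(1-\mu\tau(1-s))_+$. If $s=0<s'$, then $\mu\tau<1$.*

*Proof.* For $\tau=0$, the first claim follows from Lemma 1(c), and the second is trivial. Let $\tau>0$. Condition (2) for $x'$ reads $v(1-s')\le\mu\tau\lambda p$, with equality if $s'>0$. Condition (2) for $x$ gives $v=\lambda p/(1-s)$ if $s>0$, and $v\le\lambda p$ if $s=0$. Substituting proves both claims. ∎

We now state the main result of this section. Its proof is in Appendix B.

**Lemma 3.** *For every follower and every battlefield,*

$$
(\mu-1)_+\Bigl(\tau s'-\frac{s}{\eta}\Bigr)\le\varepsilon(s'-s)-\gamma\varepsilon^2s. \tag{4}
$$

**Technical Remark:** The two sides of (4) can be summed in different directions. On the left, $p_j(\tau_js'_{ij}-s_{ij}/\eta)=(x'_{ij}-x_{ij})/\eta$, and the factor $(\mu_i-1)_+$ does not depend on $j$. The price-weighted sum over battlefields therefore vanishes by the budget constraint. On the right, the coefficients do not depend on $i$. The sum over followers therefore involves only the price and the leader's shares. This removes the followers from the analysis without solving for their equilibrium.

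## 4 Stackelberg vs. Nash

In this section, we prove the upper bound. We first need an inequality for the leader that matches Lemma 3.

**Lemma 4.** *Let $s\in[0,1)$, $s'\in[0,1]$ and $e\ge2\gamma(1-\tau)$. Then*

$$
\frac{(\eta-\eta^2/4)s'-s}{1-s}+(s-\eta\tau s')+2e(s-s')-e^2(1-s)\le0 .
$$

*Proof.* Put $q=1-s$ and $w=s-eq=1-(1+e)q$. The terms without $s'$ sum to $-w^2/q$. The hypothesis on $e$ is equivalent to $\eta\tau+2e\ge\eta(1+e)$. So the coefficient of $s'$ is at most

$$
\frac{\eta-\eta^2/4}{q}-\eta(1+e)=\frac{\eta w-\eta^2/4}{q}\le\frac{w^2}{q}.
$$

The whole expression is therefore at most $(s'-1)w^2/q\le0$. ∎

**Theorem 1.** *If $x$ is a Nash equilibrium of concentration at most $\sigma<1$, then*

$$
u_0(x)\le u_0^{SE}\le\rho(\sigma)\,u_0(x).
$$

*In particular, $u_0^{SE}\le\frac43u_0(x)$ if $\sigma\le1/2$.*

*Proof.* The first inequality holds because $x$ is an outcome. If $\lambda_0=0$, the leader already owns everything that it values, and the second inequality is trivial. Assume $\lambda_0>0$, so that $s_{0j}<1$ for all $j$. Write $\rho=\rho(\sigma)$.

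Fix an outcome $x'$ and a battlefield $j$, and let $e=2\gamma\varepsilon_j$. Multiply (4) by $4\gamma$ and sum over the followers. Shares sum to one in both profiles, so

$$
4\gamma\sum_{i\ge1}(\mu_i-1)_+\Bigl(\tau_js'_{ij}-\frac{s_{ij}}\eta\Bigr)\le2e(s_{0j}-s'_{0j})-e^2(1-s_{0j}).
$$

Combining this with Lemma 4 and multiplying by $p_j$ gives

$$
p_j\frac{s'_{0j}/\rho-s_{0j}}{1-s_{0j}}+(x_{0j}-x'_{0j})+\frac{4\gamma}{\eta}\sum_{i\ge1}(\mu_i-1)_+(x'_{ij}-x_{ij})\le0 .
$$

When we sum over $j$, the last two terms vanish by the budget constraints. Applying (2) to the leader in $x$, we obtain

$$
u_0(x')\le\lambda_0\sum_j\frac{p_js'_{0j}}{1-s_{0j}}\le\rho\lambda_0\sum_j\frac{p_js_{0j}}{1-s_{0j}}=\rho\,u_0(x).
$$

This holds for every outcome $x'$. ∎

At low concentration, the leader can also secure its Nash utility without selecting a response.

**Lemma 5.** *Let $x$ be a Nash equilibrium of concentration at most $1/2$. Then $x$ is the only outcome with commitment $x_0$. If the leader's shares are also at most $1/2$, then $x$ is the only Nash equilibrium.*

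Theorem 1 and Lemma 5 together give the following corollary.

**Corollary 1.** *If a Nash equilibrium $x$ has concentration at most $1/2$, then the commitment $x_0$ has a unique response and yields at least $\frac34u_0^{SE}$.*

By Lemma 1(d), the hypothesis holds in every Nash equilibrium as soon as each follower has a twin. The number of distinct follower types is unrestricted. The hypothesis also holds if every equilibrium price is at least twice the largest follower budget.

## 5 Leader's Advantage in the Worst Case

In this section, we show that Theorem 1 is tight at both low and high concentration.

**The concentration is at most $1/2$.** The leader can gain a factor arbitrarily close to $4/3$, however small the followers' shares are.

**Theorem 2.** *For every $\sigma\in(0,1/2]$ and $\xi>0$, there is a two-battlefield game with a unique Nash equilibrium $x$, of concentration at most $\sigma$, and the following property. Some commitment has a response, and every response to it gives the leader at least $(\frac43-\xi)u_0(x)$.*

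*Proof.* Take $k\ge2$ followers, and give every player budget $1$. In $x$, the leader bids $(\frac12,\frac12)$ and each follower bids $(\frac1{2k},1-\frac1{2k})$, so $p=(1,k)$. Set $v_{ij}=p_j/(1-s_{ij})$. Then (2) holds with all multipliers equal to $1$. By Lemmas 1(b) and 5, $x$ is the unique Nash equilibrium. Its concentration is below $1/k$, and $u_0(x)\to3/2$ as $k\to\infty$.

Let the leader commit to $(1,0)$. A response exists by Section 2. In every response the followers bid identically, so $s'_{i2}=1/k$. Since $v_{i2}\ge k\ge p'_2$, we have $\lambda'_i\ge1-1/k$. Either the followers avoid battlefield 1 and $p'_1=1$, or $p'_1\le v_{i1}/\lambda'_i\le1+O(1/k)$. In both cases the leader's utility $2/p'_1$ tends to $2$. ∎

In Nash play, the leader stops at one half of battlefield 1, because further bids would dilute its own share. As a first mover, it anticipates that the followers will withdraw.

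**The concentration exceeds $5/6$.** Here the formula in (1) is exact.

**Theorem 3.** *For every $\sigma\in(5/6,1)$ and $\xi>0$, there is a game with a Nash equilibrium $x$ of concentration $\sigma$ such that $u_0^{SE}\ge(\rho(\sigma)-\xi)u_0(x)$.*

The construction explains the factor $\eta$. Suppose that a follower holds share $\sigma$ of a battlefield, and that rivals raise their bids until its unchanged bid buys only one half. Its marginal utility there rises by exactly $1/(4\sigma(1-\sigma))$. It then competes less on other battlefields, which become cheap for the leader.

**The concentration tends to $1$.** Theorem 3 uses the leader's power to select among responses. Asymptotically, this power is unnecessary.

**Theorem 4.** *For every $\sigma<1$ sufficiently close to $1$, there is a game in which all Nash equilibria have concentration $\sigma$, and a commitment with the following property. It has a response, and every outcome $x'$ with this commitment satisfies*

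$$
\frac{u_0(x')}{u_0(x)}=\frac{1+o(1)}{4(1-\sigma)}=(1+o(1))\rho(\sigma)\qquad(\sigma\to1)
$$

*for every Nash equilibrium $x$.*

In this game, the leader spends a vanishing part of its budget on a battlefield that it does not value. That bid starts a chain of the kind described in the introduction. Theorems 3 and 4 are proved in Appendix D.

## 6 Learning Followers and Multiple Leaders

In this section, we strengthen the leading side in two ways.

**The leader randomizes or plays repeatedly.** The next inequality holds for every profile, whether or not anyone best responds. It charges any gain beyond $4/3$ to the followers' regret.

**Theorem 5.** *Let $x$ be a Nash equilibrium of concentration at most $2/5$, with multipliers $\lambda_i$. Every profile $x'$ satisfies*

$$
u_0(x')\le\frac43u_0(x)+\frac83\sum_{i\ge1}\frac{\lambda_0}{\lambda_i}\bigl(u_i(x_i,x'_{-i})-u_i(x')\bigr).
$$

Taking expectations, or summing over rounds, yields the following corollary.

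**Corollary 2.** *Let $x$ be as in Theorem 5.*

*(a) Suppose that a profile is drawn from a distribution under which no follower gains in expectation by switching to a fixed strategy. Then the leader's expected utility is at most $\frac43u_0(x)$.*

*(b) Suppose that the game is played for $N$ rounds, and that follower $i$ has total external regret at most $\mathrm{Reg}_i$. Then the leader's total utility is at most*

$$
\frac43Nu_0(x)+\frac83\sum_{i\ge1}\frac{\lambda_0}{\lambda_i}\mathrm{Reg}_i .
$$

Part (a) covers commitment to a mixed strategy, with or without public or private signals to the followers. Part (b) places no restriction on the leader's behavior or on the followers' algorithms.

**Several leaders commit jointly.** Now partition the players into a nonempty set $C$ of leaders and a nonempty set of followers. Outcomes and concentration are defined as before, with reference to the followers only.

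**Theorem 6.** *Let $x$ be a Nash equilibrium of concentration at most $1/2$. In every outcome $x'$, some leader $l\in C$ has*

$$
u_l(x')\le\Bigl(1+\frac2{\sqrt3}\Bigr)u_l(x).
$$

*No smaller constant is valid for all sizes of $C$, even at arbitrarily small concentration.*

The theorem applies whatever the order of moves among the leaders, provided that the followers move last and simultaneously. Theorems 5 and 6 are proved in Appendix E.

## 7 Conclusion and Future Work

We have bounded the first mover's advantage in the Lottery Colonel Blotto game with arbitrarily many heterogeneous followers. A pure commitment can give a large advantage over a Nash equilibrium only if some follower nearly monopolizes a battlefield in that equilibrium. When no follower has a majority, the exact worst case is $4/3$.

Three questions remain. The first is the exact worst case for concentrations in $(1/2,5/6]$. The second is how far beyond $2/5$ a constant bound against no-regret followers persists. The third is which nonlinear follower utilities admit a bound of the same kind.

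## A Omitted Proofs from Section 2

**Proof of Lemma 1.**

(a) If $p_j>0$, the marginal utility of $i$ on $j$ is $v_{ij}(1-s_{ij})/p_j$. No small transfer between such battlefields is profitable. So the marginal utility has a common value $\lambda_i$ wherever $i$ bids, and is at most $\lambda_i$ on the other battlefields of positive price.

(b) If $s_{ij}=1$ for some $j$, then $\lambda_i=0$, and (2) shows that $i$ owns everything that it values. Otherwise the opponents bid on every battlefield. Then $u_i$ is concave and differentiable in $x_i$, and (2) is sufficient for optimality.

(c) An arbitrarily small transfer wins the whole of a zero-price battlefield, at an arbitrarily small loss elsewhere.

(d) Let $i$ and $k$ be the twins, with $\lambda_i\le\lambda_k$. By (c), the battlefields that they value have positive prices.

Suppose that $\lambda_i=0$. Then $i$ owns all these battlefields, and the inequality in (2) gives $\lambda_k>0$. But $k$ bids only where its value is zero, so the equality in (2) gives $\lambda_k=0$. This contradiction shows that both multipliers are positive.

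Hence the twins bid only on battlefields that they value. On each of these, $s_{ij}=(1-\lambda_ip_j/v_{ij})_+\ge s_{kj}$. Equal budgets force equality. ∎

## B Omitted Proofs from Section 3

**Proof of Lemma 3.** Write $\delta=1-s$. We have

$$
\gamma\le\tfrac12\qquad\text{and}\qquad\gamma s\le\delta. \tag{5}
$$

The first holds because $\eta\le1$, and it implies the second when $\sigma\le1/2$. For $\sigma>1/2$, the second follows from $s\le\sigma$ and

$$
\gamma=\frac{\sigma(1-\sigma)}{\sigma^2+(1-\sigma)^2}\le\frac{1-\sigma}{\sigma}.
$$

We distinguish five cases and use Lemma 2 in each.

*Case 1: $\tau\ge1$.* The right side of (4) is zero. We may assume $\mu>1$ and $s'>0$. Then $s>0$ and $\tau s'\le\tau(1-\tau\delta)$. If $s\le1/2$, the last expression is nonincreasing for $\tau\ge1$, so it is at most $s\le s/\eta$. If $1/2<s\le\sigma$, it is at most $1/(4\delta)=s/(4s\delta)\le s/\eta$.

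*Case 2: $\tau<1$ and $s=0$.* The left side is $(\mu\tau-\tau)_+s'$. It is at most $\varepsilon s'$, because $s'>0$ implies $\mu\tau<1$.

In the remaining cases, $\tau<1$ and $s>0$.

*Case 3: $\mu\tau\le\tau$.* Either $\mu\le1$ or $\tau=0$, so the left side is nonpositive. Also $s'-s\ge\varepsilon\delta\ge\gamma\varepsilon s$, so the right side is nonnegative.

*Case 4: $\mu\tau\ge1$.* Here $s'\le s$ and $\mu-1\ge\varepsilon/\tau$. Moreover,

$$
\tau s'-s/\eta\le\tau(s'-s)-\varepsilon s<0.
$$

So the left side is at most $\varepsilon(s'-s)-\varepsilon^2s/\tau$. This suffices, since $1/\tau\ge\gamma$.

*Case 5: $\tau<\mu\tau<1$.* Let $h=1-\mu\tau\in(0,\varepsilon)$. Then $s'=s+h\delta$ and $\mu-1=(\varepsilon-h)/\tau$. The left side is at most

$$
(\varepsilon-h)\Bigl(s'-\frac s\tau\Bigr)\le(\varepsilon-h)(h\delta-\varepsilon s)=\varepsilon(s'-s)-h^2\delta-(\varepsilon-h)\varepsilon s .
$$

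By (5), $h^2\delta\ge\gamma h^2s$ and $(\varepsilon-h)\varepsilon s\ge\gamma(\varepsilon^2-h^2)s$. These two lower bounds sum to $\gamma\varepsilon^2s$. ∎

## C Omitted Proofs from Section 4

**Proof of Lemma 5.** We use (3) with $\eta=1$. For the first claim, let $x'$ be an outcome with $x'_0=x_0$. For the second, let $x'$ be a Nash equilibrium, and treat the leader as one more follower. Let $I$ be the set of followers with $\mu_i>1$.

Consider a battlefield with $\tau<1$. Every player outside $I$ with $s>0$ has $s'>s$. For a follower this follows from Lemma 2, and for a leader with an unchanged bid it follows from $s'=s/\tau$. So the total share of $I$ does not rise. Its total bid therefore stays at zero or falls strictly.

Consider a battlefield with $\tau\ge1$ and a member of $I$. If $s'>0$, then Lemma 2 gives $s>0$ and

$$
\tau s'<\tau(1-\tau(1-s))\le s,
$$

where the last step uses $s\le1/2$. So this member's bid also stays at zero or falls strictly.

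The members of $I$ spend the same total in both profiles, so $I$ is empty. Then $\tau<1$ is impossible, because every positive share on that battlefield would rise. Since $\sum_jp'_j=\sum_jp_j$, all $\tau_j$ equal $1$. By Lemma 2, no share falls, and hence $x'=x$. ∎

## D Omitted Proofs from Section 5

**Proof of Theorem 3.** Let $\delta=1-\sigma<1/6$, so that $\eta=4\sigma\delta$. Fix $t\in(\eta,1)$. We construct games whose utility ratio tends to $1/(t-t^2/4)$. Letting $t$ decrease to $\eta$ then proves the theorem. In this proof, $\tau$ denotes the plain price ratio $p'/p$.

*Step 1: Two profiles.* The followers form finitely many groups of $k$ members, indexed by positive numbers $r\ne1$. We build $x$ and $x'$ together. All multipliers will be $1$ in $x$, and the members of group $r$ will have multiplier $1/r$ in $x'$.

On each battlefield, we specify the price and the shares in $x$. We set $v_{ij}=p_j/(1-s_{ij})$ if $s_{ij}>0$, and $v_{ij}=0$ otherwise. Budgets are the total bids in $x$. By Lemma 1(b), $x$ is a Nash equilibrium.

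In $x'$, a member of group $r$ with Nash share $s>0$ receives

$$
s'=1-\tau(1-s)/r, \tag{6}
$$

and a player with $s=0$ receives nothing. We choose $\tau>0$ so that all shares are nonnegative and sum to one. Then (2) holds for the followers in $x'$.

The *balance* of a group is its total bid in $x'$ minus its total bid in $x$. The construction treats the members of each group symmetrically. So $x'$ is an outcome once all balances are zero and the leader spends its budget.

*Step 2: Blocks.* We use two kinds of blocks. The prices in a block may be multiplied by any positive weight.

- The block $D(r)$ is one battlefield of price $1$, shared equally by group $r$. Here $\tau=r$, and the block contributes $r-1$ to the balance.
- The block $F(a,b)$, for $a\ne b$ and $\delta b<a$, consists of $k$ battlefields of price $1/k$. On the $h$-th, the $h$-th member of group $a$ has share $\sigma$, and each member of group $b$ has share $\delta/k$.

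In $F(a,b)$, the shares (6) sum to one for

$$
\tau=\frac{k}{\delta/a+(k-\delta)/b},
$$

which tends to $b$ as $k\to\infty$. Group $b$ receives the total share $\tau\delta/a$, which lies in $(0,1)$ for large $k$. The contributions to the balances of groups $a$ and $b$ tend, respectively, to

$$
f(a,b)=b-1-\delta\Bigl(\frac{b^2}a-1\Bigr)\qquad\text{and}\qquad g(a,b)=\delta\Bigl(\frac{b^2}a-1\Bigr).
$$

Call a finite weighted collection of $F$-blocks *slack* if, for every group $r$ that occurs in it, the limiting balance of $r$ is nonzero and has the sign of $1-r$. A balance of this sign can be cancelled exactly by a weighted block $D(r)$.

We use the following extension rule. Suppose that $b$ occurs in a slack collection, $a\neq b$, $\delta b<a$, and $(1-a)f(a,b)>0$. Then adding $F(a,b)$ with a small enough weight gives a slack collection in which $a$ occurs.

*Step 3: A slack collection containing $t$.* For small $u>0$, take $F(1-u,1+u)$ and $F(1+u,1-u)$, each with weight $1$. To first order,

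$$
f(1+\alpha,1+\beta)\approx(1-2\delta)\beta+\delta\alpha,\qquad g(1+\alpha,1+\beta)\approx\delta(2\beta-\alpha).
$$

So the limiting balance of group $1\pm u$ is $\mp(1-6\delta)u+O(u^2)$. Since $\delta<1/6$, this collection is slack when $u$ is small enough.

Suppose that $b\in(1,2\sigma)$ occurs in a slack collection. Put $w=(b-1)/2<1/2-\delta$ and $a=1-w$. Then $\delta b<1/3<a$, and

$$
f(a,b)=w\Bigl(2-\frac{\delta(5+4w)}{1-w}\Bigr)>0,
$$

because $\delta(5+4w)<7\delta<1+2\delta<2(1-w)$. So we can add group $a$.

Next put $b^+=\min\{2\sigma,\,1+4w\}$. Then $\delta a<b^+$, and

$$
f(b^+,a)=-w+\delta\,\frac{b^+-a^2}{b^+}\le-w+6\delta w<0 .
$$

So we can add group $b^+$. Each such round doubles $b-1$ until $b$ reaches $2\sigma$.

Finally, $f(t,2\sigma)=\sigma(1-\eta/t)>0$ and $2\sigma\delta<t$, so we can add group $t$. The resulting collection does not depend on $k$. For all large $k$, its actual balances have the same signs as their limits.

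*Step 4: The leader.* Put $s=t/2$ and $B=t/(1-(1-s)/k)$. We add two battlefields, on which the members of group $t$ split equally whatever the leader does not hold.

- The first has price $1$, and the leader bids $s$ in $x$. In $x'$, the leader bids $B$ and $\tau=B$. Formula (6) gives the followers share zero.
- The second has price $k$, and the leader bids $B-s$ in $x$. In $x'$, the leader bids nothing, and $\tau$ is chosen so that (6) gives each member $1/k$.

The leader spends $B$ in both profiles. For each large $k$, multiply these two battlefields by a common weight, small enough that the balance of group $t$ stays positive. Then cancel all balances with $D$-blocks.

Now $x'$ is an outcome, and $x$ has concentration $\sigma$. The weight does not affect the utility ratio. As $k\to\infty$, we have $B\to2s$, and

$$
\frac{u_0(x')}{u_0(x)}\to\frac{1/(1-s)}{s/(1-s)+s}=\frac1{t-t^2/4}.
$$

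This is the required limit. ∎

**Proof of Theorem 4.** Write $\sigma=1/(1+d)$ and $\theta=d^{1/4}$. All asymptotics are as $d\to0$, uniformly over the outcomes considered.

There are five battlefields $P,Q,R_1,R_2,T$. There is a fixed bid $4d^2$ on $P$ and a fixed bid $d$ on each $R_i$. The other players are listed below, and unlisted values are zero.

| Player | Budget | Values |
|---|---|---|
| Leader | $d^{3/2}$ | $1$ on $T$ |
| $J$ | $4d$ | $(1+2d)^2$ on $P$, and $2(1+d)^2$ on $Q$ |
| $L$ | $2$ | $d^{-2}$ on $Q$, and $1$ on each $R_i$ |
| $H_i$ for $i=1,2$ | $1$ | $1/d$ on $R_i$, and $\theta$ on $T$ |

Every battlefield is valued by two followers. So responses exist, and prices are positive in every outcome. Each of $J,L,H_1,H_2$ values a battlefield with a fixed bid. Their multipliers are therefore positive, and they bid only on battlefields that they value.

*Step 1: The price of $T$.* By (2), every follower satisfies $\lambda_ix_{ij}=v_{ij}s_{ij}(1-s_{ij})\le v_{ij}/4$. Summing over $j$ gives $\lambda_{H_i}\le(1/d+\theta)/4$. One of $H_1,H_2$ holds at most half of $T$, so (2) gives $p_T\ge(2-o(1))d^{5/4}$. Hence the leader's share of $T$ is $o(1)$ in every outcome.

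Now consider an outcome in which the leader bids only on $P$ and $T$. Let $\ell_i\in[0,2]$ be the bid of $L$ on $R_i$. For small $d$,

$$
\lambda_{H_i}\ge\frac{d+\ell_i}{d(1+d+\ell_i)^2}\ge\frac12 .
$$

So $H_i$ bids at most $\theta/2$ on $T$, and it bids $1-o(1)$ on $R_i$. It follows that

$$
\lambda_{H_i}=(1+o(1))\frac{d+\ell_i}{d(1+\ell_i)^2}. \tag{7}
$$

The shares $(1-\lambda_{H_i}p_T/\theta)_+$ of $H_1$ and $H_2$ on $T$ sum to $1-o(1)$. Consequently,

$$
\text{if both multipliers equal }(1+o(1))\Lambda,\text{ then }p_T=(1+o(1))\frac{\theta}{2\Lambda}. \tag{8}
$$

*Step 2: Nash equilibria.* In a Nash equilibrium, the leader does not own all of $T$. So $\lambda_0>0$, and the leader bids everything on $T$. Let $y$ and $\ell$ be the bids of $J$ and $L$ on $Q$.

Suppose that $y<\min\{2d,\ell\}$. Then $J$ bids more than $2d$ on $P$, which gives $\lambda_J<1$. On the other hand, $z/(z+y)^2$ decreases in $z$ for $z>y$, and $y<\ell\le2$. So the marginal utility of $J$ on $Q$ is at least $4(1+d)^2/(2+y)^2>1$. This contradicts (2).

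Thus $y\ge\min\{2d,\ell\}\ge d\ell$, and $J$ holds at least $d/(1+d)$ of $Q$. Since $p_Q\le3$, we get $\lambda_L\ge1/(3d(1+d))$. The marginal utility of $L$ on $R_i$ is at most $1+o(1)$. Hence $\ell_1=\ell_2=0$ and $\ell=2$.

Against these bids, the strategy $(2d,2d)$ of $J$ on $(P,Q)$ satisfies (2) with multiplier $1$. By strict concavity, it is the only best response. Therefore:

- $L$ holds $1/(1+d)$ of $Q$;
- $J$ holds $1/(1+2d)$ of $P$;
- $H_i$ holds at most $1/(1+d)$ of $R_i$.

By (7) and (8), $p_T=(1+o(1))\theta/2$, and each $H_i$ holds $1/2+o(1)$ of $T$. All other shares are $o(1)$. The concentration is therefore exactly $\sigma$.

*Step 3: The commitment.* Let the leader bid $d^{7/4}$ on $P$ and the rest on $T$. In every response, for small $d$,

$$
\lambda_J\ge\frac{d^{7/4}}{(5d)^2}\to\infty .
$$

If $L$ bids on $Q$, it is not the sole bidder, because $\lambda_L>0$. Then $J$ also bids there, and $p_Q\le2(1+d)^2/\lambda_J=o(1)$. Whether or not $L$ bids on $Q$, we conclude that $\ell_1+\ell_2=2-o(1)$.

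The marginal utility of $L$ on $R_i$ is $(1+\ell_i)^{-2}+o(1)$. By (2), the battlefield with the larger bid has at least the marginal utility of the other. So both $\ell_i$ equal $1+o(1)$. By (7) and (8), with $\Lambda=1/(4d)$, we get $p_T=(2+o(1))d\theta$.

Compared with any Nash equilibrium, the leader's bid on $T$ is multiplied by $1-o(1)$, and the price of $T$ is multiplied by $(4+o(1))d$. Since $d=(1+o(1))(1-\sigma)$, the theorem follows. ∎

## E Omitted Proofs from Section 6

**Proof of Theorem 5.** If $\lambda_0=0$, then $u_0(x')\le u_0(x)$, and the claim holds. Assume $\lambda_0>0$.

Fix a battlefield. In this proof $\tau=p'/p$ and $e=1-\tau$, which may be negative. For a follower, let $\hat s$ be the share that it receives by returning to its Nash bid while the others play $x'$. Define

$$
G=\frac{v(s'-\hat s)}{\lambda p}-(\tau s'-s).
$$

By the budget constraint,

$$
\sum_jp_jG_{ij}=\frac{u_i(x')-u_i(x_i,x'_{-i})}{\lambda_i}. \tag{9}
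$$

*Step 1: One follower.* We claim that

$$
G\le\begin{cases}e(s'-s)-e^2s/2,&\tau\le1,\\ (e/\tau)(s'-s),&\tau>1.\end{cases} \tag{10}
$$

If $s=0$, then $v\le\lambda p$ gives $G\le es'$, which implies (10). If $s>0$ and $\tau=0$, then $\hat s=1$. In that case $G\le s'-1+s\le s'-3s/2$, because $s\le2/5$.

Now let $s>0$ and $\tau>0$. Put $\delta=1-s$ and $r=\tau(1-s')+s\ge s$. Then $\hat s=s/r$, $v=\lambda p/\delta$ and $s'=1-(r-s)/\tau$. Substituting gives

$$
G=es'+\frac s\delta\Bigl(s'-\frac1r+\delta\Bigr)=es'-\frac{es}{\tau}+\frac s\delta\cdot\frac{(1-r)(r-\tau)}{r\tau}.
$$

For $\tau\le1$, claim (10) is therefore equivalent to

$$
\frac{(1-r)(r-\tau)}r\le\delta(1-\tau)^2\Bigl(1-\frac\tau2\Bigr). \tag{11}
$$

The left side equals $1+\tau-r-\tau/r$. It is largest at $r=\sqrt\tau$ and decreases afterwards.

- If $\sqrt\tau\le s$, the left side is at most $\delta(1-\tau/s)\le\delta(1-5\tau/2)$. This is at most the right side of (11).
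- If $z=\sqrt\tau\ge s$, the left side is at most $(1-z)^2$. It suffices to show that $\delta(1+z)^2(1-z^2/2)\ge1$ for $z\in[s,1]$. This function of $z$ is log-concave, so we check the endpoints. At $z=1$ it equals $2\delta\ge1$. At $z=s$ it is at least $(1+s)(1-3s^2/2)\ge1$, because $s\le2/5$.

For $\tau>1$, claim (10) is equivalent to

$$
\frac{(r-1)(\tau-r)}r\le\frac\delta s\,s'(\tau-1)^2 . \tag{12}
$$

This is trivial unless $1<r<\tau$. In that case, put $h=\tau-r$, so that $\tau s'=h+s$. Since $s\le1/2\le\delta$,

$$
\frac\delta s\,\tau s'\ge h+\delta\ge\frac{1+h}2\ge\frac\tau{2r}.
$$

So the right side of (12) is at least $(\tau-1)^2/(2r)$, while the left side is at most $(\tau-1)^2/(4r)$. This proves (10).

*Step 2: One battlefield.* From now on, $s$ and $s'$ denote the leader's shares, and $q=1-s$. We claim that

$$
\frac{3s'/4-s}{q}+(s-\tau s')+2\sum_{i\ge1}G_i\le0. \tag{13}
$$

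For $\tau\le1$, sum (10) over the followers and apply Lemma 4 with $\eta=1$.

For $\tau>1$, summing (10) gives $\sum_iG_i\le(e/\tau)(s-s')$. The resulting upper bound on the left side of (13) is affine in $s'$. At $s'=0$, it equals $-s^2/q+2es/\tau\le0$. At $s'=1$, it equals

$$
(2-\tau)\Bigl(1-\frac q\tau\Bigr)-\frac1{4q}.
$$

This is negative for $\tau\ge2$. For $1<\tau<2$ it is nonpositive, because $q(1-q/\tau)\le\tau/4$ and $\tau(2-\tau)\le1$.

*Step 3: Summation.* Multiply (13) by $p_j$ and sum over $j$. By (2), the first term contributes at least $(\frac34u_0(x')-u_0(x))/\lambda_0$. The second contributes zero, and the third is given by (9). Multiplying by $4\lambda_0/3$ and rearranging proves the theorem. ∎

**Proof of Theorem 6.** Let $c=2/\sqrt3$. A leader with multiplier zero cannot gain at all, so assume that all leaders have positive multipliers. It suffices to prove

$$
\sum_{l\in C}\frac{u_l(x')-(1+c)u_l(x)}{\lambda_l}\le0. \tag{14}
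$$

We use (3) with $\eta=1$. Fix a battlefield. Let $s$ and $s'$ be the total shares of the leaders in $x$ and $x'$, and let $y<1$ be the largest share of a single leader in $x$. By (2), this battlefield contributes to (14) at most its price times

$$
\sum_{l\in C}\frac{s'_l-(1+c)s_l}{1-s_l}\le\frac{s'}{1-y}-(1+c)\Bigl(s+\frac{y^2}{1-y}\Bigr).
$$

To this we add the quantity

$$
(s-\tau s')+c\sum_{i\notin C}(\mu_i-1)_+(\tau s'_i-s_i),
$$

whose price-weighted sum over battlefields is zero. By Lemma 3 and $\tau\ge1-\varepsilon$, the added quantity is at most $s-(1-\varepsilon)s'+c\varepsilon(s-s')$. The total is thus at most

$$
\Phi=s'\Bigl(\frac y{1-y}-(c-1)\varepsilon\Bigr)-c(1-\varepsilon)s-\frac{(1+c)y^2}{1-y}.
$$

The expression $\Phi$ is affine in each of $s',\varepsilon\in[0,1]$, so it suffices to check the corners.

- If $s'=0$, every term is nonpositive.
- If $s'=1$ and $\varepsilon=0$, then $\Phi\le y-cs\le0$.
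- If $s'=1$ and $\varepsilon=1$, then $(1-y)\Phi=-\bigl((1+c)y^2-cy+c-1\bigr)$. This quadratic has discriminant $4-3c^2=0$, so $\Phi\le0$.

This proves (14).

For tightness, let $y=2-\sqrt3$, and take $k$ leaders with budget $1$ each. Every leader has a home battlefield of price $1$. It holds share $y$ there, and each other leader holds $(1-y)/(k-1)$. One further battlefield has price $k^2$. It is shared equally by $k$ twin followers, who value nothing else. Give the leaders the values $v_{lj}=p_j/(1-s_{lj})$ on all battlefields.

By Lemma 1(b), this profile is a Nash equilibrium, and its concentration is $1/k$. As $k\to\infty$, each leader's utility tends to $y/(1-y)+1-y$.

Now let each leader bid $1/k$ on its home battlefield and the rest on the followers' battlefield. The followers keep their bids, and each leader's utility tends to $1/(1-y)+1$. Every leader's ratio therefore tends to

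$$
\frac{2-y}{1-y+y^2}=1+\frac2{\sqrt3}.
$$

Hence the constant cannot be lowered. ∎
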